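# BLOCK STEEPEST DESCENT FOR THE RAYLEIGH QUOTIENT WITHOUT POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $A$-gradient block steepest descent iteration replaces an $s$-dimensional subspace $\operatorname{span}\{V\}\subset\mathbb R^n$ by the span of the $s$ lowest Ritz vectors in $\operatorname{span}\{V,A^{-1}MV\}$. We analyze it, in exact arithmetic, for positive definite $M$ and every nonsingular symmetric $A$. For every initial subspace the Ritz values converge at least geometrically. The limits are eigenvalues of $(A,M)$ unless zero is a Ritz value in all trial subspaces from some step on. In that case they are eigenvalues of an explicitly described compression. If the eigenvalues are simple and $n\ge 3s$, then almost every initial subspace leads to the $s$ smallest eigenvalues, however many eigenvalues are negative. For simple eigenvalues, the sharp single-step estimate of the definite case persists in each interval $(\lambda_j,\lambda_{j+1})$ with $\lambda_{j+1}\lambda_n>0$.

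**Key words.** Block steepest descent, Rayleigh-Ritz procedure, indefinite matrix, shift-and-invert, global convergence.

## 1. Introduction

Consider the eigenvalue problem
$$Ax_i=\lambda_iMx_i,\qquad \lambda_1\le\dots\le\lambda_n,$$
with symmetric $A$ and symmetric positive definite $M$. The $s$ smallest eigenvalues can be approximated by applying the Rayleigh-Ritz procedure repeatedly to the trial subspace $\operatorname{span}\{V,A^{-1}MV\}$. Neymeyr and Zhou [9] analyze this iteration for positive definite $A$. An indefinite problem is first to be shifted, which requires a lower bound for $\lambda_1$.

The iteration is defined, however, whenever $A$ is nonsingular. We ask what it computes if the shift is omitted or lands inside the spectrum. We take $M=I$ until Section 3.4.

**1.1. The definite case and related work.** Put $\Delta_j(\theta)=(\theta-\lambda_j)/(\lambda_{j+1}-\theta)$. Let $\theta_i$ and $\theta_i'$ be the increasingly ordered Ritz values before and after a step.

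**Theorem 1.1** ([9, Theorem 3.1, case 1b]). *Let $A$ be positive definite with simple eigenvalues, and let $\theta_i\in(\lambda_j,\lambda_{j+1})$. Then $\theta_i'\le\lambda_j$ or*
$$\frac{\Delta_j(\theta_i')}{\Delta_j(\theta_i)}\le\Big(\frac{\kappa}{2-\kappa}\Big)^2,\qquad \kappa=\frac{\lambda_j(\lambda_n-\lambda_{j+1})}{\lambda_{j+1}(\lambda_n-\lambda_j)}.\tag{1.1}$$

This builds on [5, 8]. Estimates for positive definite preconditioners, including cluster robust ones, are given in [10, 12, 13]. Indefinite shift-and-invert operators are admitted in [2, 11]. There the eigenvectors below the current target are known and deflated, and the shift lies below or near that target.

Without such restrictions there are two reasons to expect failure. First, $A^{-1}$ favors the eigenvalues nearest to zero. Second, the iteration can have fixed points which are not invariant subspaces.

Similar fixed points occur for symmetric indefinite linear systems, where GMRES(1) has the worst-case convergence factor one [4]. The long-term behavior of that single-vector method, including stagnation after finitely many steps, is studied in [3, Section 9.3]. A block iteration poses a further difficulty, since it can degenerate in some directions while it keeps moving in others.

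**1.2. Aim of this paper.** Theorem 3.2 describes the outcome for every nonsingular symmetric $A$ and every initial subspace. Convergence to eigenvalues can fail only if zero occurs *exactly* as a Ritz value. The proof uses a determinant which is almost conserved by the iteration and which would blow up if a Ritz value approached zero.

Theorem 3.3 shows, for simple eigenvalues and $n\ge3s$, that almost every initial subspace leads to $\lambda_1,\dots,\lambda_s$. Theorem 3.1 extends (1.1) to the intervals with $\lambda_{j+1}\lambda_n>0$ and constructs the fixed points just mentioned.

**1.3. Notation and overview.** A calligraphic letter denotes the column space of the corresponding matrix, and $\Pi_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. The *compression* of $A$ to $\mathcal U$ is $\Pi_{\mathcal U}A|_{\mathcal U}$. We write $K=A^{-1}$, $\rho(v)=v^TAv/v^Tv$ and $|X|=(X^TX)^{1/2}$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Null sets refer to the uniform measure on the Grassmann manifold $\mathrm{Gr}$ of $s$-dimensional subspaces.

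Section 2 collects properties of one step, Section 3 contains the theorems and their proofs, and Section 4 gives an example.

## 2. Subspace iteration with an indefinite matrix

**Algorithm 1.** Let $A$ be symmetric and nonsingular, and let $\dim\mathcal V_0=s$. For $k\ge0$, form $\mathcal U_k=\mathcal V_k+K\mathcal V_k$. Let $\mathcal V_{k+1}$ be spanned by Ritz vectors for the $s$ smallest Ritz values of $A$ in $\mathcal U_k$. Ties may be broken arbitrarily.

Each Ritz value is nonincreasing in $k$. Positive scaling of $A$ does not change the iteration, so the proofs assume $\|K\|=1$. We often omit the index $k$ and mark the next step by a prime.

Let $V$ be an orthonormal Ritz basis of $\mathcal V$, and put
$$\Theta=V^TAV,\qquad R=AV-V\Theta,\qquad r=\operatorname{rank}R.$$
Choose orthonormal bases $Q$, $W$, $D$ of
$$\mathcal Q=\operatorname{span}\{R\},\qquad \mathcal W=K\mathcal Q,\qquad \mathcal D=\mathcal U\cap\mathcal V^\perp .$$
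Since $A\mathcal U=\mathcal V\oplus\mathcal Q$, all three have dimension $r$, and $\mathcal W\subset\mathcal U$. Finally set
$$G=W^TAW,\qquad H=V^TW,\qquad \delta=\|D^TR\|_F .$$

The Ritz condition gives $\mathcal Q'\perp\mathcal U$. Consequently,
$$\mathcal V,\ \mathcal W,\ \mathcal W'\ \text{ are mutually $A$-orthogonal},\qquad \mathcal W'\perp\mathcal V\oplus\mathcal Q.\tag{2.1}$$

**Lemma 2.1.** *We have $\sum_k\delta_k^2<\infty$, and*
$$\delta^2\le(\lambda_n-\lambda_1)(\operatorname{tr}\Theta-\operatorname{tr}\Theta').\tag{2.2}$$
*For all large $k$, the rank $r$ is constant, $\Theta$ is nonsingular, and*
$$\|\Theta^{-1}\|\le2,\qquad\|H\|\le2\delta,\qquad\mathcal U=\mathcal V\oplus\mathcal W,\qquad\mathcal Q'=(I-\Pi_{\mathcal U})\mathcal Q .$$

*Proof.* Write the compression of $A-\theta_s'I$ to $\mathcal U$ as $T_+-T_-$, its positive part minus its negative part. With $\Pi=\Pi_{\mathcal V}$,
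$$\operatorname{tr}\Theta-\operatorname{tr}\Theta'=\operatorname{tr}(T_+\Pi)+\operatorname{tr}(T_-(I-\Pi)).$$
Moreover,
$$\delta\le\|T_+\Pi\|_F+\|(I-\Pi)T_-\|_F\le\sqrt{\|T_+\|\operatorname{tr}(T_+\Pi)}+\sqrt{\|T_-\|\operatorname{tr}(T_-(I-\Pi))}.$$
The Cauchy-Schwarz inequality gives (2.2), and summability follows.

Since $R\perp\mathcal V$ and $K\mathcal V,\mathcal W\subset\mathcal U$, both
$$R^TKV=I-\Theta V^TKV\qquad\text{and}\qquad R^TW=-\Theta H$$
have norm at most $\delta$. For $\delta\le1/2$ this yields the two norm bounds. Nonsingularity of $\Theta$ and (2.1) then give $\mathcal V\cap\mathcal W=\{0\}$.

Finally, $R'=(I-\Pi_{\mathcal U})AV'$ implies $\mathcal Q'\subset(I-\Pi_{\mathcal U})\mathcal Q$. Thus $r$ is nonincreasing, and the inclusion is an equality once $r$ is constant. □

**Lemma 2.2.** *Let $S$ be a fixed symmetric matrix with simple eigenvalues. If an orthogonal projector $\Pi$ satisfies $\|(I-\Pi)S\Pi\|\le\varepsilon$, then it is within $O(\varepsilon)$ of the projector onto an invariant subspace of $S$.*

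*Proof.* We have $\|S\Pi-\Pi S\|\le\varepsilon$. In an eigenbasis of $S$ the off-diagonal entries of $\Pi$ are therefore $O(\varepsilon)$. Since $\Pi^2=\Pi$, each diagonal entry is within $O(\varepsilon^2)$ of $0$ or $1$. □

## 3. Convergence analysis

Throughout, $A$ is symmetric and nonsingular.

**Theorem 3.1.** *Let the eigenvalues be simple.*

*(a) If $\theta_i\in(\lambda_j,\lambda_{j+1})$ and $\lambda_{j+1}\lambda_n>0$, then $\theta_i'\le\lambda_j$ or (1.1) holds. For $i=s\le j\le n-2$ the factor cannot be improved.*

*(b) If $\lambda_{j+1}<0<\lambda_n$ and $j\ge s$, then every $t\in(\lambda_j,\lambda_{j+1})$ is the largest Ritz value of a fixed point of Algorithm 1.*

By (b), single-step estimates cannot establish convergence in general. The relevant object is
$$\mathcal N_k=\{u\in\mathcal U_k:\ Au\perp\mathcal U_k\},$$
the Ritz space of $\mathcal U_k$ for the value zero. Below, "geometrically" means with error $O(\eta^k)$ for some $\eta<1$. The constants may depend on the orbit.

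**Theorem 3.2.** *Let $A$ have $\nu$ negative eigenvalues, counted with multiplicity, and let $\mathcal V_0$ be arbitrary.*

*(a) For large $k$ the space $\mathcal N_k=\mathcal N$ is independent of $k$, and $\dim\mathcal N\le\max\{0,\nu-s\}$.*

*(b) Let $\hat A$ be the compression of $A$ to $\mathcal H=(\mathcal N+A\mathcal N)^\perp$. Then $\mathcal V_k\subset\mathcal H$ for large $k$. The residuals $\hat AV_k-V_k\Theta_k$ tend to zero geometrically, and the Ritz values tend geometrically to eigenvalues of $\hat A$.*

*In particular, $\hat A=A$ if $\nu\le s$, or if zero is never a Ritz value in $\mathcal U_k$.*

**Theorem 3.3.** *Let the eigenvalues be simple and let $n\ge3s$. For almost every $\mathcal V_0$, the iterates converge geometrically to $\operatorname{span}\{x_1,\dots,x_s\}$.*

### 3.1. Single-step estimates

*Proof of Theorem 3.1.* Write $a=\lambda_j$, $b=\lambda_{j+1}$, $\ell=\lambda_n$. For (a), suppose that $\theta_i'>a$.

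We first adapt the vector of poor convergence from [9, Theorem 3.2]. Choose $v\ne0$ in the span of the first $i$ columns of $V$ such that $y=Kv$ is orthogonal to the first $i-1$ Ritz vectors $u_m$ of $\mathcal U$. Then also $u_m^Tv=u_m^TAy=\theta_m'u_m^Ty=0$. Hence the smallest Ritz value $t$ in $\operatorname{span}\{y,Ay\}$ satisfies
$$a<\theta_i'\le t\le\rho(v)\le\theta_i<b.$$
So $v$ is not an eigenvector, and there is a second Ritz value $\sigma>t$.

Gauss quadrature gives $p,q>0$ with $y^T\pi(A)y=p\,\pi(t)+q\,\pi(\sigma)$ for all polynomials of degree at most three. In particular,
$$\rho(v)=\frac{pt^3+q\sigma^3}{pt^2+q\sigma^2},$$
which is nondecreasing in $q/p$. The cubic $\chi(\lambda)=(\ell-\lambda)(\lambda-a)(\lambda-b)$ is nonnegative on the spectrum, whereas $\chi(t)<0$. Therefore
$$b<\sigma<\ell,\qquad q/p\ge-\chi(t)/\chi(\sigma).$$

For any $t\in(a,b)$ and $\sigma\in(b,\ell)$, let $\tilde y\in\operatorname{span}\{x_j,x_{j+1},x_n\}$ have the positive numbers
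$$-\frac1{(\lambda-t)(\lambda-\sigma)\chi'(\lambda)},\qquad\lambda=a,b,\ell,$$
as its squared coordinates. Since $\sum\lambda^m/\chi'(\lambda)=0$ for $m=0,1$, the Ritz values in $\operatorname{span}\{\tilde y,A\tilde y\}$ are $t$ and $\sigma$. Since $\chi(A)\tilde y=0$, the lower bound for $q/p$ is attained. Thus $\tilde v=A\tilde y$ satisfies $t\le\rho(\tilde v)\le\rho(v)$.

Let $h(\lambda)=(\lambda-a)/\lambda$. The assumption $b\ell>0$ gives $h(b)/h(\ell)=1-\kappa>0$. The function $f=1-2h/(h(b)+h(\ell))$ satisfies
$$f(a)=1,\qquad f(b)=-f(\ell)=\gamma:=\kappa/(2-\kappa),\qquad|\gamma|<1.$$
For $\lambda\in\{a,b,\ell\}$ we have
$$(b-a)(\lambda-t)f(\lambda)^2\le\gamma^2(b-t)(\lambda-a)-(t-a)(b-\lambda).$$
Indeed, equality holds at $a$ and $b$, and the difference at $\ell$ is $(1-\gamma^2)(t-a)(\ell-b)$.

Average this inequality with the squared coordinates of $\tilde v$. The left side becomes nonnegative because $f(A)\tilde v\in\operatorname{span}\{\tilde y,A\tilde y\}$. Hence $\Delta_j(t)\le\gamma^2\Delta_j(\rho(\tilde v))$, and monotonicity of $\Delta_j$ gives (1.1).

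For the other assertions take $\mathcal V=\operatorname{span}\{x_1,\dots,x_{s-1},\tilde v\}$. The Ritz vector for $t$ is $(A-\sigma I)\tilde y$.

In case (a), choose $\sigma$ as the zero of $f$, so that this Ritz vector is a multiple of $f(A)\tilde v$. As $t\to a$, the direction of $\tilde v$ tends to $x_j$. Since $f(A)$ multiplies the other two coordinates by $\pm\gamma$, the ratio in (1.1) tends to $\gamma^2$.

In case (b), choose $\sigma=0$. Then $\tilde v$ itself is the Ritz vector, and $\mathcal V'=\mathcal V$. □

### 3.2. An almost conserved determinant

When $G$ and $G'$ are nonsingular and of equal size, put
$$X=W'^TW,\qquad P=KW'-WG^{-1}X^T-W'G'^{-1}.\tag{3.1}$$
By (2.1), the columns of $P$ are $A$-orthogonal to $\mathcal W+\mathcal W'$.

**Lemma 3.4.** *Suppose that $r\ge1$ and that $G_k$ is nonsingular for all large $k$. Then, over large $k$,*
$$\sup\|G_k^{-1}\|<\infty,\qquad\sum\|P_k\|^2<\infty.$$

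*Proof.* We consider only large $k$ and use Lemma 2.1.

*Step 1: A recurrence.* Put $\Gamma=Q^TW$. From $G=(AW)^TQ\,\Gamma$ we see that $\Gamma$ is nonsingular and $G^2\le\|A\|^2\Gamma^T\Gamma$. The square root is operator monotone, so
$$|G|\le\|A\|\,|\Gamma|.\tag{3.2}$$
With $J=D^TW$ we have
$$W=VH+DJ,\qquad J^TJ=I-H^TH,\qquad\Gamma=(Q^TD)J.\tag{3.3}$$
Thus $D^TQ$ is nonsingular. Since $\mathcal Q'=\operatorname{span}\{Q-DD^TQ\}$, it follows that
$$\mathcal F:=\mathcal D\oplus\mathcal Q'=\mathcal Q+\mathcal Q'.$$
Hence $K\mathcal W\subset K(\mathcal V+\mathcal Q+\mathcal Q')\subset\mathcal V+\mathcal W+\mathcal W'$. Taking $A$-inner products determines the coefficients:
$$KW=V\Theta^{-1}H+WG^{-1}+W'G'^{-1}X.\tag{3.4}$$

*Step 2: The determinant.* Define
$$E=G+G^{-1}-W^TKW,\qquad\Psi=\frac{\det E}{\det G},\qquad\Lambda=|G+G^{-1}|^{-1}.$$
Then $\Lambda\le\frac12I$ and $\Lambda\le|G|$. The matrix
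$$\Lambda^{1/2}E\Lambda^{1/2}=\operatorname{sign}(G)-\Lambda^{1/2}W^TKW\Lambda^{1/2}$$
has all singular values at least $1/2$. Therefore
$$E^{-1}=\Lambda^{1/2}\Omega\Lambda^{1/2}\ \text{ with }\|\Omega\|\le2,\qquad|\Psi|\ge2^{-r}\det(I+G^{-2}).\tag{3.5}$$
It suffices to keep $\Psi$ bounded in order to bound $G^{-1}$.

Evaluate $(KW)^TA(KW)$ by (3.4) and $(KW')^TA(KW')$ by (3.1). This gives
$$E+H^T\Theta^{-1}H=G-X^TG'^{-1}X,\qquad E'+P^TAP=G'-XG^{-1}X^T.$$
The right sides are the two Schur complements of $\begin{pmatrix}G&X^T\\X&G'\end{pmatrix}$. Consequently,
$$\Psi\det(I+E^{-1}H^T\Theta^{-1}H)=\Psi'\det(I+E'^{-1}P^TAP).\tag{3.6}$$
By (3.5), the two determinants are $1+O(\delta^2)$ and $1+O(\|P\Lambda'^{1/2}\|^2)$. The next two steps show that the second error is summable.

*Step 3: Almost monotone cosines.* Let $Z$ be an orthonormal basis of $\mathcal F\cap\mathcal Q^\perp$. By (2.1),
$$W'=ZN+C,\qquad C=(I-\Pi_{\mathcal F})W',\qquad N^TN=I-C^TC.$$
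Put $\tilde\Gamma=Q'^TZ$, so that $\Gamma'=\tilde\Gamma N$. The matrices $D^TQ$ and $\tilde\Gamma$ are the diagonal blocks of the orthogonal matrix $[D,Q']^T[Q,Z]$. They therefore have the same singular values. By (3.3), for $\bullet\in\{F,*\}$,
$$\|\Gamma_{k+1}\|_\bullet\le\|\tilde\Gamma_k\|_\bullet\le\|\Gamma_k\|_\bullet+O(\delta_k^2).$$
Telescoping gives
$$\sum_k\big(\|\tilde\Gamma_k\|_\bullet-\|\Gamma_{k+1}\|_\bullet\big)<\infty.\tag{3.7}$$
The matrix $N$ is nonsingular, and $|N|^{-1}\ge I+\frac12C^TC$. The polar decompositions of $\Gamma'$ and $N$ yield
$$\|\tilde\Gamma\|_*=\big\||\Gamma'|\,|N|^{-1}\big\|_*\ge\operatorname{tr}\big(|\Gamma'|\,|N|^{-1}\big)\ge\|\Gamma'\|_*+\tfrac12\operatorname{tr}(C|\Gamma'|C^T).$$
Since $\Lambda'\le\|A\|\,|\Gamma'|$ by (3.2), we obtain
$$\sum_k\|C_k\Lambda_{k+1}^{1/2}\|_F^2<\infty.\tag{3.8}$$

*Step 4: The compression of $A$ to $\mathcal F_k^\perp$ has a uniformly bounded inverse for large $k$.* Suppose not. Pass to a subsequence along which all the orthonormal bases converge and the limiting compression is singular. In the limit $H=0$, so $\mathcal W=\mathcal D$. The relations $A\mathcal W=\mathcal Q$ and $A\mathcal W'=\mathcal Q'$ persist. They give the implication
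$$u\perp\mathcal Q,\quad Au\in\mathcal F\qquad\Longrightarrow\qquad u\in\mathcal W',\tag{3.9}$$
because such a vector $Au$ is orthogonal to $\mathcal W=\mathcal D$ and hence lies in $\mathcal Q'$.

By assumption, some nonzero $u\perp\mathcal F$ satisfies $Au\in\mathcal F$. By (3.9) it lies in $\mathcal W'$, so $N=Z^TW'$ is singular. Choose $e\ne0$ with $N^Te=0$. Then $y=Ze$ is orthogonal to $\mathcal W'$.

The Frobenius case of (3.7) gives $\|\tilde\Gamma N\|_F=\|\tilde\Gamma\|_F$ in the limit. As $NN^T\le I$, this forces $\tilde\Gamma(I-NN^T)=0$, so $Q'^Ty=\tilde\Gamma e=0$. Hence $y\in\mathcal D=\mathcal W$ and $Ay\in\mathcal Q\subset\mathcal F$. Since $y\perp\mathcal Q$, (3.9) gives $y\in\mathcal W'$, a contradiction.

*Step 5: Conclusion.* The columns of $P$ are orthogonal to $\mathcal F$, and $(I-\Pi_{\mathcal F})AP=C$ by (3.1). Step 4 and (3.8) therefore give $\sum\|P_k\Lambda_{k+1}^{1/2}\|^2<\infty$. Now (3.6) shows that $\Psi_k$ is bounded, and (3.5) bounds $G_k^{-1}$. Then $\Lambda_k^{-1}$ is bounded too, so $\sum\|P_k\|^2<\infty$. □

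*Proof of Theorem 3.2.* If $r=0$ at some step, then the iterate is invariant and all assertions hold with $\mathcal N=\{0\}$. Let $r\ge1$ and let $k$ be large.

(a) By Lemma 2.1 and (2.1),
$$\mathcal N_k=W\ker G=\{w\in\mathcal W:\ Aw\perp\mathcal W\}.$$
For $w\in\mathcal N_k$, the vector $Aw$ lies in $\mathcal Q$ and is orthogonal to $\mathcal U$. Hence $Aw\in\mathcal Q'$, that is, $w\in\mathcal W'$. Also $Aw\perp\mathcal W'$ by (2.1). Thus $\mathcal N_k\subset\mathcal N_{k+1}$, and the sequence becomes constant.

The retained Ritz values are nonzero, so $\mathcal V'\perp\mathcal N$. If $\mathcal N\ne\{0\}$, they are negative. Then $A$ is negative semidefinite on $\mathcal V'\oplus\mathcal N$, which gives $s+\dim\mathcal N\le\nu$.

(b) First let $\mathcal N=\{0\}$. The columns of $R$ lie in $A\mathcal W$, so $R=AWG^{-1}W^TR$. Also $\|W^TR\|_F\le\delta$. Lemma 3.4 and (2.2) give
$$\operatorname{tr}\Theta_k-\operatorname{tr}\Theta_{k+1}\ge c\|R_k\|_F^2\tag{3.10}$$
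with $c>0$. Thus $R_k\to0$, and each $\theta_i$ decreases to an eigenvalue $\mu_i$.

If $\mu_i^+$ is the next larger distinct eigenvalue, Temple's inequality gives $(\theta_i-\mu_i)(\mu_i^+-\theta_i)\le\|R\|^2$. If there is none, then $\theta_i=\mu_i$. Hence $\operatorname{tr}\Theta_k-\sum_i\mu_i=O(\|R_k\|_F^2)$. By (3.10) this trace error decays geometrically, and so does $R_k$.

Now let $\mathcal N\ne\{0\}$. Since $\mathcal V'\perp\mathcal N$ and $\mathcal U\perp A\mathcal N$, the iterates eventually lie in $\mathcal H$. Moreover $(A\mathcal N)^\perp=\mathcal H\oplus\mathcal N$.

For $v\in\mathcal H$ we have $Kv\perp A\mathcal N$, so $Kv=y+u$ with $y\in\mathcal H$ and $u\in\mathcal N$. Projecting $Ay=v-Au$ onto $\mathcal H$ gives $\hat Ay=v$. Therefore $\hat A$ is nonsingular, and
$$\mathcal U_k=(\mathcal V_k+\hat A^{-1}\mathcal V_k)\oplus\mathcal N .$$
This sum is both orthogonal and $A$-orthogonal. The tail of the sequence is thus an orbit of Algorithm 1 for $\hat A$ without zero Ritz values, and the first case applies. □

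### 3.3. Almost every initial subspace

Let the eigenvalues be simple and let $n\ge3s$. We follow the usual scheme for saddle avoidance [6, 7]: local instability gives null sets, and preimages of null sets are null. A tie between Ritz values can occur in the limit, so we treat a step as an implicit relation.

**Lemma 3.5.** *The subspaces having a successor in a given null subset of $\mathrm{Gr}$ form a null set.*

*Proof.* Where $\dim(\mathcal U+A\mathcal U)=3s$, define
$$\mathcal T(\mathcal V)=(\mathcal U+A\mathcal U)\cap\mathcal U^\perp.$$
This is a rational map from $\mathrm{Gr}$ to $\mathrm{Gr}$.

For any $\mathcal T\in\mathrm{Gr}$, take an orthogonal matrix $[T,T_\perp]$ and put $A_\perp=T_\perp^TAT_\perp$ and $B=T_\perp^TAT$. Call $\mathcal T$ *good* if the eigenvalues $\vartheta_i$ of $A_\perp$ are distinct and, in an eigenbasis of $A_\perp$, any $s$ rows of $B$ are independent. This holds exactly when
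$$\prod_{i<m}(\vartheta_i-\vartheta_m)^2\prod_{\#\mathcal I=s}\det\Big(\sum_{i\in\mathcal I}B^T\operatorname{adj}(\vartheta_iI-A_\perp)B\Big)\ne0,$$
where $\mathcal I$ runs through the $s$-element subsets of $\{1,\dots,n-s\}$. The expression is symmetric in the $\vartheta_i$ and independent of the bases. It is therefore analytic on the connected manifold $\mathrm{Gr}$.

In eigenvector coordinates write $A=\operatorname{diag}(A_a,A_b)$ with $A_b$ of order $s$. For $\mathcal T=\operatorname{span}\binom{\varepsilon Y}{I}$ we have
$$A_\perp=A_a+O(\varepsilon^2),\qquad B=\varepsilon(A_aY-YA_b)+O(\varepsilon^2).$$
Choose $Y$ so that the $i$th row of $A_aY-YA_b$ is $(1,l_i^2,\dots,l_i^{2s-2})$, where $l_i=\lambda_i-\lambda_1+1$. Let $B_1$ consist of the first $2s$ rows of $B$ in the eigenbasis of $A_\perp$, and put $\Theta_1=\operatorname{diag}(\vartheta_1,\dots,\vartheta_{2s})$. Vandermonde determinants show that, for small $\varepsilon\neq0$, the space $\mathcal T$ is good and $[B_1,\Theta_1B_1]$ is nonsingular. Both properties hold on an open set. In particular, almost every $\mathcal T$ is good.

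For $\mathcal T$ in this open set, let $U$ contain the first $2s$ Ritz vectors in $\mathcal T^\perp$, and put $\mathcal Y=U\ker B_1^T$. From $AU=U\Theta_1+TB_1^T$ we get $A\mathcal Y\subset\operatorname{span}\{U\}$ and $\mathcal Y\cap A\mathcal Y=\{0\}$. Thus $\mathcal V=A\mathcal Y$ has the trial subspace $\operatorname{span}\{U\}$, and $\mathcal T(\mathcal V)=\mathcal T$.

The image of the rational map therefore has interior points. By Sard's theorem its Jacobian is not identically zero, and so it is nonzero almost everywhere. Hence preimages of null sets under this map are null.

Finally, $\mathcal U$ is invariant under the compression of $A$ to $\mathcal T(\mathcal V)^\perp$. If $\mathcal T(\mathcal V)$ is good, it follows that the residual space of $\mathcal V'$ equals $\mathcal T(\mathcal V)$. The map from a subspace to its residual space is smooth where the residual has rank $s$, so it takes null sets to null sets. This proves the lemma. □

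The polynomial $\det([V,KV]^TA[V,KV])$ does not vanish at $V=[x_1+x_2,\dots,x_{2s-1}+x_{2s}]$. By Lemma 3.5, almost every orbit is therefore *regular*, meaning that $r=s$ and $\mathcal N_k=\{0\}$ at every step. By Theorem 3.2 and Lemma 2.2, a regular orbit converges geometrically to an invariant subspace $\mathcal E$.

The next lemma is an indefinite block counterpart of Akaike's two-cycle [1].

**Lemma 3.6.** *Along a regular orbit, $X_k^{-1}$ exists and is bounded for large $k$. The spaces $\mathcal W_{2k}$ and $\mathcal W_{2k+1}$ converge, and their limits span a $2s$-dimensional invariant subspace $\mathcal G\perp\mathcal E$.*

*Proof.* We use the notation of Lemma 3.4. Put $\gamma_k=\|Q^TD\|$, which is less than one because $Q-DD^TQ$ has full rank. The numbers $\varphi_k=\|D^TV'\|$ decay geometrically.

By (2.1), $H'=V'^TD\,D^TW'$. For a unit vector $e$ this gives $\|H'e\|^2\le\varphi_k^2(1-\|\Gamma'e\|^2)$. Using (3.3) and $\|\Gamma'\|\le\gamma_k$, we obtain
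$$\|J'e\|^2-\|\Gamma'e\|^2\ge(1-\varphi_k^2)(1-\gamma_k^2).$$
Since $\Gamma'=(Q'^TD')J'$ and $\|J'\|\le1$, it follows that
$$1-\gamma_{k+1}^2\ge(1-\varphi_k^2)(1-\gamma_k^2).$$
So $\sup\gamma_k<1$, and $(Q'^TQ)^{-1}$ is bounded. Expanding $W'^TQ=0$ in the basis $[D,Q']$ gives
$$(W'^TD)(D^TQ)=-\Gamma'^T(Q'^TQ).$$
By (3.2) and Lemma 3.4, the right side has a bounded inverse. Hence so has $X=(W'^TD)J$.

The basis $[W,W']$ of $\mathcal G_k=\mathcal W+\mathcal W'$ has the $A$-Gram matrix $\operatorname{diag}(G,G')$, so it is uniformly well conditioned. Put $\varepsilon_k=\|H_k\|+\|P_k\|$. By (3.1), (3.4) and Lemma 2.2, $\mathcal G_k$ is within $O(\varepsilon_k)$ of an invariant subspace $\mathcal G$. Comparing (3.1) with (3.4) for the next step yields
$$\mathcal W_{k+2}=\operatorname{span}\{W+(P-V'\Theta'^{-1}H')X^{-T}G\}.$$
Thus $\operatorname{dist}(\mathcal G_{k+1},\mathcal G_k)\to0$, and $\mathcal G$ is eventually independent of $k$.

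Since $P\perp A\mathcal G_k$, we have $\|\Pi_{\mathcal G}P\|=O(\varepsilon_k^2)$. Therefore
$$\operatorname{dist}(\Pi_{\mathcal G}\mathcal W_{k+2},\Pi_{\mathcal G}\mathcal W_k)=O(\varepsilon_k^2+\|H_{k+1}\|).$$
This is summable by Lemma 3.4 and the geometric decay of $H_k$. Both subsequences converge, and $H_k\to0$ gives $\mathcal G\perp\mathcal E$. □

*Proof of Theorem 3.3.* Consider a regular orbit with limit $\mathcal E\ne\operatorname{span}\{x_1,\dots,x_s\}$. In eigenvector coordinates for $\mathcal E\oplus\mathcal E^\perp$, write $A=\operatorname{diag}(A_1,A_2)$ and $K=\operatorname{diag}(K_1,K_2)$. Let $\mu$ be the largest eigenvalue of $A_1$, and let $(\lambda,x)$ be the lowest eigenpair of $A_2$. Then $\lambda<\mu$.

Let $S_0,S_1$ be orthonormal bases of the two limits in Lemma 3.6, in the coordinates of $\mathcal E^\perp$. From now on $G_j=S_j^TA_2S_j$ for $j=0,1$, and $X=S_1^TS_0$. These matrices are nonsingular, $S_1^TA_2S_0=0$, and (3.4) becomes
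$$K_2S_j=S_jG_j^{-1}+S_{1-j}B_j,\qquad B_0=G_1^{-1}X,\quad B_1=G_0^{-1}X^T.$$
The eigenvalues of $G_j$ are limits of discarded Ritz values. Hence $G_j\ge\mu I$.

*Step 1: Local coordinates.* Write $\mathcal V=\operatorname{span}\binom IY$ and $L=K_2Y-YK_1$. The map $Y\mapsto L$ is a linear bijection, and $\mathcal U=\mathcal V\oplus\operatorname{span}\binom0L$. Thus $\operatorname{span}\{L\}=\mathcal U\cap\mathcal E^\perp$ tends to $\operatorname{span}\{S_j\}$ along the steps of parity $j$.

For these steps write
$$L=Sq,\qquad S=S_j+S_j^\perp p,\qquad z=(p,q)\in\mathbb R^{(n-2s)\times s}\times\mathbb R^{s\times s},$$
where $[S_j,S_j^\perp]$ is orthogonal. The map $z\mapsto\mathcal V$ is smooth between manifolds of equal dimension, so it takes null sets to null sets.

Consider a step of any regular orbit with $z$ and $z'$ small. From $\mathcal V'\subset\mathcal U$ we get $Y'=Y-Sc$ for some $s\times s$ matrix $c$, and hence
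$$S'q'=Sq-K_2Sc+ScK_1.$$
The space $\mathcal W'$ is the $A$-orthogonal complement of $\mathcal V'$ in $\mathcal U'$, and it is $A$-orthogonal to $\mathcal U$. This gives $S^T\tilde AS'=0$, where
$$\tilde A=A_2-A_2Y'(A_1+Y'^TA_2Y')^{-1}Y'^TA_2=A_2+O(\|q'\|^2).$$
Put
$$T=(S^T\tilde AS)^{-1}S^T\tilde AK_2S,\qquad B=S_{1-j}^T(K_2S-ST).$$
The preceding relations imply $\operatorname{span}\{S'\}=\operatorname{span}\{K_2S-ST\}$. Comparing coefficients, we find
$$S'=(K_2S-ST)B^{-1},\qquad q=-TB^{-1}q'+B^{-1}q'K_1.\tag{3.11}$$
These relations are analytic near $z=z'=0$, where $T=G_j^{-1}$ and $B=B_j$. Their linearization has the decoupled form
$$p'=F_jp,\qquad q=\tilde F_jq'.$$
Put $F=F_1F_0$ and $\tilde F=\tilde F_0\tilde F_1$.

*Step 2: $F$ has an eigenvalue outside the closed unit disk, or $\tilde F$ has one inside the open unit disk.* For $t\in\{\lambda,\mu\}$ let
$$\Xi(t)=(G_0^{-1}-t^{-1}I)B_0^{-1}(G_1^{-1}-t^{-1}I)B_1^{-1}.$$
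This matrix is similar to
$$t^{-2}(G_0-tI)\,X^{-1}(G_1-tI)X^{-T},$$
so its eigenvalues are nonnegative. In the basis $[S_0,S_1]$, the quadratic form of $A-tI$ on $\mathcal G$ has the matrix
$$\begin{pmatrix}G_0-tI&-tX^T\\-tX&G_1-tI\end{pmatrix}.$$
Its Schur complement gives two implications. If all eigenvalues of $\Xi(t)$ are at least one, the form is positive semidefinite. If the form is positive definite, all eigenvalues of $\Xi(t)$ exceed one.

If $x\in\mathcal G$, then $\Xi(\mu)$ therefore has an eigenvalue in $[0,1)$. By (3.11), $\tilde F$ acts as $\Xi(\mu)$ on the column of $q$ belonging to $\mu$.

Otherwise $x\perp\mathcal G$, and all eigenvalues of $\Xi(\lambda)$ exceed one. The row $\xi=x^TS$ is a surjective linear function of $p$, and (3.11) gives $\xi'=\xi(\lambda^{-1}I-T)B^{-1}$. Thus $F$ induces the map $\xi\mapsto\xi\,\Xi(\lambda)$. This proves the claim.

*Step 3: The orbits that stay close form a null set.* Split $p$ into the spectral parts of $F$ with moduli $\le1$ and $>1$. Split $q$ into those of $\tilde F$ with moduli $\ge1$ and $<1$. Collect the first parts in $\alpha$ and the second parts in $\beta$. By Step 2, $\beta$ has positive dimension.

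Take two regular orbits which stay in a small neighborhood of $z=0$. Their difference $d_k$ satisfies the linearized relations up to errors $\varepsilon(\|d_k\|+\|d_{k+1}\|)$, where $\varepsilon$ tends to zero with the neighborhood. In particular $\|d_{2m+1}\|=O(\|d_{2m}\|+\|d_{2m+2}\|)$.

Write $d_{2m}=(\alpha_m,\beta_m)$. Invert $F$ on its second part and $\tilde F$ on its first part. This gives
$$\alpha_{m+1}=\mathsf A\alpha_m+e_m,\qquad\beta_m=\mathsf B\beta_{m+1}+\tilde e_m,$$
with errors $O(\varepsilon)(\|d_{2m}\|+\|d_{2m+2}\|)$. The spectral radius of $\mathsf A$ is at most one, and that of $\mathsf B$ is less than one.

Choose norms and $\omega>1$ with $\|\mathsf A\|<\omega$ and $\omega\|\mathsf B\|<1$. The finite numbers $\bar\alpha=\sup\omega^{-m}\|\alpha_m\|$ and $\bar\beta=\sup\omega^{-m}\|\beta_m\|$ satisfy
$$\bar\alpha\le\|\alpha_0\|+\omega^{-1}\|\mathsf A\|\bar\alpha+O(\varepsilon)(\bar\alpha+\bar\beta),\qquad\bar\beta\le\omega\|\mathsf B\|\bar\beta+O(\varepsilon)(\bar\alpha+\bar\beta).$$
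For small $\varepsilon$ we obtain $\|\beta_0\|\le\mathrm{const}\,\|\alpha_0\|$. The starting points of these orbits thus lie on a Lipschitz graph of positive codimension, which is a null set.

There are finitely many invariant subspaces $\mathcal E$. For each wrong one, Lindelöf's lemma covers all occurring pairs of limit spaces by countably many of the above neighborhoods. Every regular orbit with a wrong limit therefore enters one of countably many null sets. Repeated application of Lemma 3.5 completes the proof. □

### 3.4. Generalized eigenproblems and shifts

Let $M$ be positive definite, and let $\tau\in\mathbb R$ not be an eigenvalue of $(A,M)$. The substitution
$$A\to M^{-1/2}(A-\tau M)M^{-1/2},\qquad V\to M^{1/2}V$$
turns the iteration in $\operatorname{span}\{V,(A-\tau M)^{-1}MV\}$ into Algorithm 1. All three theorems carry over, with $\lambda_i-\tau$ in place of $\lambda_i$. The critical Ritz value is then $\tau$, and $\nu$ counts the eigenvalues below $\tau$.

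## 4. An example

The compression in Theorem 3.2 cannot be omitted, even when the iteration never stagnates. Let $n=6$, $s=2$ and
$$A=\begin{pmatrix}0&1&0\\1&0&g^T\\0&g&\hat A\end{pmatrix},\qquad\hat A=\operatorname{diag}(-4,-3,-2,-1),\qquad g=(1,1,1,0)^T.$$
The eigenvalues of $A$ are $-1$ and the five roots of
$$\lambda=\frac1\lambda+\frac1{\lambda+2}+\frac1{\lambda+3}+\frac1{\lambda+4}.$$
They are simple and differ from $0$, $-3$ and $-4$.

Identify $\mathbb R^4$ with the last four coordinates. Take $\mathcal V=\operatorname{span}\{y,\hat Ay\}$, where $y_1,y_2,y_3>0$ and $y_4\ne0$. For $v\in\mathbb R^4$ we have $Kv=\hat A^{-1}v-(g^T\hat A^{-1}v)e_1$, where $e_1$ is the first unit vector of $\mathbb R^6$. Since $g^Ty>0$,
$$\mathcal U=\operatorname{span}\{e_1\}\oplus\operatorname{span}\{\hat A^{-1}y,y,\hat Ay\}.$$
The Ritz values are zero and three numbers which strictly interlace $-4,-3,-2,-1$. If $\sigma\in(-2,-1)$ is the largest of these three, then
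$$\mathcal V'=\operatorname{span}\{y',\hat Ay'\},\qquad y'=(I-\sigma\hat A^{-1})y.$$
The vector $y'$ satisfies the same conditions as $y$. Hence $\mathcal N=\operatorname{span}\{e_1\}$, and after the first step the retained Ritz values stay in $(-4,-3)$ and $(-3,-2)$.

By Theorem 3.2 they converge geometrically to $-4$ and $-3$. A single zero Ritz value thus makes both limits wrong. By Theorem 3.3, almost every perturbation of $\mathcal V_0$ restores convergence to $\lambda_1$ and $\lambda_2$.

## 5. Conclusion

For simple eigenvalues and $n\ge3s$, block steepest descent finds the $s$ smallest eigenvalues from almost every initial subspace, for every real shift that is not an eigenvalue. For arbitrary initial subspaces and multiplicities, a Ritz value can converge to a non-eigenvalue only after some Ritz value has hit the shift exactly. This failure is excluded if at most $s$ eigenvalues lie below the shift.

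The position of the shift still matters for the speed. The geometric rates proved here depend on the orbit, and Theorem 3.1(b) rules out a uniform single-step factor in general. Inexact solves and rounding errors are not covered.
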